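\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{algpseudocode,algorithm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Gin}{G^{\mathrm{in}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Globally Optimal Distributed Reinforcement Learning with Private Tasks: The Information Cost is the Effective Rank of the Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much networked agents must reveal about their private tasks in order to learn a globally near-optimal policy. The agents have different rewards and dynamics, both of which depend on the other agents through a known coupling matrix. We assume no convexity, symmetry or weak interaction. For every network, we bound the required information from above and below by constant multiples of the effective rank $d$ of the coupling matrix, at thresholds that are polynomial in the accuracy. The lower bound holds for all protocols, even with a trusted master node. When $d$ is small compared to the number of agents $N$, the upper bound is attained by an off-policy actor-critic method with a single consensus step. Either $O(d)$ agents broadcast one bit each, or every agent broadcasts one bit with local differential privacy of order $\sqrt{d/N}$, which the lower bound also matches. On dense networks, the method runs in polynomial time and its total communication does not grow with $N$.
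\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}
Reinforcement learning (RL) is increasingly applied to networks of agents that have their own tasks and affect each other's dynamics. Collecting all tasks at a master node is costly and exposes them. Distributed actor-critic methods avoid this by running consensus on value function parameters \cite{kzhang} or, as proposed by Zhang and Zavlanos \cite{source}, on the parameters of a global policy. The purpose of the latter design is to optimize the network while every task stays with its owner. However, the guarantee in \cite{source} concerns zeros of an approximate gradient, which can be far from optimal \cite{imani}. The agents also exchange the full policy parameter at every step, and what this reveals is not quantified.

Existing global guarantees for large networks come mainly from two lines of work. The first uses spatial decay on sparse graphs. It yields stationary points in general \cite{qu}, and near-global optima of an entropy-regularized objective when the interactions are weak enough \cite{lpi}. The second uses mean-field approximations, surveyed in \cite{carmona}. Heterogeneity is handled there through affine rewards \cite{mondal}, graphons \cite{anand} or symmetric clusters \cite{braun}. Jackson and Lacker \cite{jackson} remove symmetry altogether for convex costs and uncoupled dynamics. These works do not ask how much of the tasks must be shared. Communication lower bounds are known in federated RL \cite{salgia}, where the agents sample one common problem and do not interact.

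In this paper, we ask how much the agents must reveal to compete with the best centralized policy, which knows all tasks and observes all states. We consider agents that interact through a known matrix, and we let them pool their tasks inside teams of bounded size. Teams of one agent are the main case. Let $\Gamma$ be the coupling between teams and let $d_\xi(\Gamma)$ be its effective rank at threshold $\xi$, defined in \eqref{eq:rank}. We prove that, on every network, the least number of bits needed for $\epsilon$-optimality satisfies
\begin{equation*}
4\epsilon\, d_{\xi_+}(\Gamma)\le \mathrm{Bits}_\epsilon\le C\,\big(1+d_{\xi_-}(\Gamma)\big),
\end{equation*}
where $\xi_\pm$ are polynomial in $\epsilon$ and $C$ does not depend on the network or its size. Hence, the agents need to agree only on a parameter of dimension $O(d)$, and no protocol can reveal substantially less. To our knowledge, this is the first such characterization in multi-agent RL. It also gives the first polynomial-time global guarantee for dense networks of fully heterogeneous agents with nonconvex rewards and coupled dynamics.

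The works closest to our method concern static problems. Guessing a low-dimensional aggregate and solving the remaining convex problem is standard in dense optimization \cite{frieze}. It was combined with differential privacy for aggregative games in \cite{cummings}, and public prices are used for private convex programming in \cite{hsu}. Covering the set of possible local fields is the basis of the mean-field bounds in \cite{chatterjee,basak}. Our messages use randomized response \cite{warner}, and our lower bound follows the geometric view of private linear queries in \cite{hardt,blasiok}. Compared to these works, here the aggregate is a random process that drives the dynamics, and a centralized policy can steer it in reaction to all the noise. Lemma~\ref{lem:benchmark} shows that a deterministic guess loses little nevertheless, and Lemma~\ref{lem:track} shows how to realize that guess.

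We describe the model in Section~\ref{sec:prelim} and the algorithm in Section~\ref{sec:pf}. Section~\ref{sec:analysis} proves the upper and lower bounds, Section~\ref{sec:examples} evaluates them on several networks, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}
\subsection{The Reinforcement Learning Problem}
There are $N$ agents. Agent $i$ has a state $s_i$ and an action $a_i$, each in a finite set of size at most $n_0$, and we write $x_i=(s_i,a_i)$. It emits an output $y_i=\psi_i(x_i)\in\R^k$ with Euclidean norm $|y_i|\le1$, and it receives the input
\begin{equation*}
m_i=\textstyle\sum_j G_{ij}y_j .
\end{equation*}
The $k\times k$ blocks of $G$ satisfy $\sum_j\|G_{ij}\|\le1$ and $\sum_i\|G_{ij}\|\le1$ in operator norm. Agent $i$ earns $r_i(x_i,m_i)\in[0,1]$. Given the past, the next states are independent with laws $P_i(\cdot|x_i,m_i)$. The initial states are independent. We call $(r_i,P_i)$ the \emph{task} of agent $i$. The tasks are private and the rest of the model is public.

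\begin{assumption}
\label{as:lip}
For some $L\ge1$ and all $i$ and $x$, the maps $m\mapsto r_i(x,m)$ and $m\mapsto P_i(\cdot|x,m)$ are $L$-Lipschitz, the latter in total variation ($\TV$).
\end{assumption}
The constant $L$ need not be small. Tasks are specified for $|m|\le1$ and extended to $\R^k$ by projecting $m$ on the unit ball. For a discount factor $\gamma\in(0,1)$, let $g_t=(1-\gamma)\gamma^t$ and
\begin{equation*}
J(\pi)=\E^\pi\sum_{t\ge0}g_t\bar r(t),\quad \bar r(t)=\frac1N\sum_i r_i(x_i(t),m_i(t)).
\end{equation*}
We denote by $J^*$ the maximum of $J$ over all centralized, history-dependent policies. Restricting the sum to $t<T$ defines $J_T$ and $J_T^*$, so that $J\ge J_T$ and $J^*\le J_T^*+\gamma^T$.

For $v,w\in(\R^k)^N$ we write $\ip vw=\frac1N\sum_iv_i^\top w_i$, $\|v\|_2^2=\ip vv$ and $\|v\|_1=\frac1N\sum_i|v_i|$. Let $\Y=\{v:|v_i|\le1\text{ for all }i\}$. The matrices $G$ and $G^\top$, with any of their blocks set to zero, map $\Y$ into $\Y$. They do not increase $\|\cdot\|_1$ or, by the Schur test, $\|\cdot\|_2$.

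\subsection{Protocols and the Effective Rank}
The agents are partitioned into teams $B$ of size at most $b$. Write $G=\Gin+\Gamma$, where $\Gin$ contains the blocks within teams and $\Gamma$ those between teams.

In a \emph{protocol}, the teams use public and private coins and exchange messages, which form a prefix-free binary transcript. A broadcast is counted once. Each team then outputs a controller. Controllers may observe the global state, all past actions and a common random seed. The protocol is \emph{$\epsilon$-optimal} if $\E J\ge J^*-\epsilon$ for all tasks. A message is \emph{$\alpha$-locally private} if an arbitrary change in the sender's information changes the probability of each value by a factor of at most $e^\alpha$.

Let $\Pi_E$ be the orthogonal projection on a subspace $E$. The \emph{effective rank} $d_\xi(\Gamma)$ is the least dimension of an $E$ such that
\begin{equation}
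\label{eq:rank}
\|\Gamma y-\Pi_E\Gamma y\|_2\le\xi\quad\text{for all }y\in\Y .
\end{equation}
The left singular vectors of $\Gamma$ with singular values above $\xi$ span such a subspace. Counting them gives
\begin{equation}
\label{eq:svd}
d_\xi(\Gamma)\le k\xi^{-2}\textstyle\sum_{i,j}\|\Gamma_{ij}\|^2 .
\end{equation}

\section{Problem formulation}
\label{sec:pf}
Fix $\epsilon\in(0,1)$ and set
\begin{equation}
\label{eq:params}
\begin{gathered}
T=\Big\lceil\frac{\log(3/\epsilon)}{\log(1/\gamma)}\Big\rceil,\quad \lambda=1+2L,\quad c=\lambda^T,\\
\mu=\epsilon/(150c^4),\qquad \xi=\mu^3 .
\end{gathered}
\end{equation}
Then $\xi$ is polynomial in $\epsilon$ for fixed $L$ and $\gamma$, and it does not depend on $b$, $k$ or $n_0$. From now on, sums over $t$ run over $0\le t<T$. We repeatedly use
\begin{equation}
\label{eq:geom}
c\ge\lambda\ge3,\qquad T\le L\textstyle\sum_t\lambda^t\le c/2 .
\end{equation}
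Fix a subspace $E$ that satisfies \eqref{eq:rank}, and let $d=\dim E$.

The agents first follow a fixed behavioral policy $\beta$. From its own records $(x_i,m_i,r_i,s_i')$, agent $i$ fits a task $(\hat r_i,\hat P_i)$ that satisfies Assumption~\ref{as:lip}. Lemma~\ref{lem:data} gives one way to do so.

To decouple the teams, we replace their external inputs by a guess $u=(u_t)\in\Y^T$. The \emph{reference model} of team $B$ is the decision process with the fitted tasks and the inputs $(\Gin y(t))_i+u_{t,i}$. For a randomized Markov policy $\pi_B$ in this model, let $R_B=\E\sum_t g_t\sum_{i\in B}\hat r_i$ and $\bar y_{t,i}=\E y_i(t)$. Given prices $p\in\Y^T$, the local Critic is
\begin{equation}
\label{eq:critic}
v_B(u,p)=\max_{\pi_B}\Big\{R_B+\sum_{t,\,i\in B}\big(c\,p_{t,i}^\top\bar y_{t,i}-\mu|\bar y_{t,i}|^2\big)\Big\},
\end{equation}
and the local Actor is a maximizer. The pair $(R_B,\bar y)$ is linear in the occupancy measure of $\pi_B$, which ranges over a polytope \cite{puterman}. Thus, \eqref{eq:critic} is a concave quadratic program. It involves only the coordinates $(u_B,p_B)$ of team $B$, and $|v_B|\le c^2|B|$ by \eqref{eq:geom}.

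A guess is consistent if $u_t=\Gamma\bar y_t$. Dualizing this condition with multipliers $\nu\in\Y^T$ leads to
\begin{equation}
\label{eq:dual}
\begin{gathered}
f(u,\nu)=\frac1N\sum_Bv_B(u,\Gamma^\top\nu)-c\sum_t\ip{\nu_t}{u_t},\\
\Phi(u)=\min_{\nu\in\Y^T}f(u,\nu),\qquad \Phi^*=\max_{u\in(\Gamma\Y)^T}\Phi(u),
\end{gathered}
\end{equation}
where $\Gamma^\top$ acts on each $\nu_t$. The teams will reach consensus on $\theta=(u,\nu)$.

The effective rank confines $\theta$ to a small finite set. Take a $\xi$-net of the unit ball of $E$ with at most $(3/\xi)^d$ points. For each net point $w$, choose one point of $\Gamma\Y$ and one point of $\Y$ that minimize $\|\Pi_E(\cdot)-w\|_2$ over these sets to within $\xi$. Call the resulting collections $\mathcal U\subset\Gamma\Y$ and $\mathcal V\subset\Y$. Then $\Theta=\mathcal U^T\times\mathcal V^T$ satisfies
\begin{equation*}
\log(2|\Theta|)\le h:=1+2Td\log(3/\xi).
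\end{equation*}

It remains to estimate $f$ on $\Theta$ without collecting the Critics. Round each of the $2T|B|$ vectors in $(u_B,p_B)$ to a fixed $\xi$-net of the unit ball of $\R^k$. The result $[u,p]_B$ lies in a grid $\mathcal Z_B$ of size $M_B\le M:=(3/\xi)^{2kbT}$. Define the budget
\begin{equation}
\label{eq:budget}
I=Mbh/\xi^2 .
\end{equation}
Thus $I\le C_0(1+d)$, where $C_0$ depends only on $k,b,L,\gamma,\epsilon$. A random set of teams is polled. Each polled team reports one noisy bit $\sigma_B$ about its Critic at one random point $z_B\in\mathcal Z_B$. The estimate $\hat f$ is obtained from $f$ by replacing $v_B(u,p)$ with
\begin{equation}
\label{eq:est}
\frac{M_Bc^2|B|}{q\tau}\,\sigma_B\,\mathbf 1\{B\text{ is polled},\ [u,p]_B=z_B\},
\end{equation}
where $q$ and $\tau$ are the parameters of Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Off-policy Actor-Critic with one-bit consensus}
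\label{alg}
\begin{algorithmic}[1]
\Require Behavioral policy $\beta$, set $\Theta$, polling probability $q\in(0,1]$, bias $\tau\in(0,1/2]$.
\State The agents follow $\beta$ and fit $(\hat r_i,\hat P_i)$ locally.
\State Independent public coins poll each team with probability $q$ and assign it a uniform point $z_B\in\mathcal Z_B$.
\State (Critic) Each polled team independently broadcasts $\sigma_B\in\{\pm1\}$ with mean $\tau v_B(z_B)/(c^2|B|)$.
\State (Consensus) With a common rule for ties, all teams compute $\hat u\in\arg\max_{\mathcal U^T}\min_{\mathcal V^T}\hat f$ and $\hat\nu\in\arg\min_{\mathcal V^T}\hat f(\hat u,\cdot)$.
\State (Actor) Each team solves \eqref{eq:critic} at $(\hat u,\Gamma^\top\hat\nu)$ and executes the maximizer with the tracking controller.
\end{algorithmic}
\end{algorithm}

A team policy can react sharply to a change in a single state, so we execute it through a \emph{tracking controller}. The team keeps a reference state $\tilde s_B$ with $\tilde s_B(0)=s_B(0)$ and plays $a_B\sim\pi_{B,t}(\cdot|\tilde s_B)$. Let $\tilde x_i=(\tilde s_i,a_i)$ and let $\tilde m_i$ be the corresponding input in the reference model. After measuring $m_i(t)$, agent $i$ forms a maximal coupling of $\hat P_i(\cdot|x_i,m_i)$ and $\hat P_i(\cdot|\tilde x_i,\tilde m_i)$. It draws $\tilde s_i(t+1)$ from the law of the second coordinate given that the first equals $s_i(t+1)$, or arbitrarily if that event is null. From time $T$ on, the actions are arbitrary. This controller observes only the states and inputs of its own team.

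\section{Optimality Analysis}
\label{sec:analysis}
In this section, we first show that $\Phi^*$ is almost as large as the centralized optimum. We then show that Algorithm~\ref{alg} almost attains $\Phi^*$, and finally we prove the lower bound. The data enter only through
\begin{equation*}
\zeta=\sup_\pi\max_{t<T}\frac1N\sum_i\E^\pi e_i(x_i(t),m_i(t)),
\end{equation*}
where $e_i=\max\{|\hat r_i-r_i|,\TV(\hat P_i,P_i)\}$ and the expectation is over a new episode of the true system. If every agent knows its own task, then $\zeta=0$. Otherwise, we use a coverage condition.

Partition the unit ball of $\R^k$ into at most $(5/\kappa)^k$ pieces of diameter at most $\kappa\le1$. A \emph{cell} is a value of $x_i$ together with a piece, so each agent has at most $K=n_0^2(5/\kappa)^k$ cells. The data consist of one transition, at a uniform time $t<T$, from each of $n$ independent episodes under $\beta$. Let $\beta_i(Q)$ be the probability that the sample of agent $i$ lies in cell $Q$.

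\begin{assumption}
\label{as:cover}
For all policies $\pi$, times $t<T$, agents $i$ and cells $Q$, we have $\mathbb P^\pi\big((x_i(t),m_i(t))\in Q\big)\le C_\beta\,\beta_i(Q)$.
\end{assumption}
This condition concerns one agent at a time and does not ask $\beta$ to cover the joint state space. On dense networks it generally requires correlated exploration, because independent actions average out in $m_i$.

\begin{assumption}
\label{as:budget}
We have $N\ge4I$, and $q$ and $\tau$ are chosen so that $Nq\tau^2=I$.
\end{assumption}
This says that the effective rank is small compared to $N$. It implies $N\ge bh/\xi^2\ge bd/\xi^2$, and it is in force in Lemmas~\ref{lem:benchmark}--\ref{lem:track}. The case $N<4I$ is treated in Theorem~\ref{thm:main}.

\begin{lemma}
\label{lem:data}
Let $\iota=n_0+\log(nK)$. Under Assumption~\ref{as:cover}, the agents can fit their tasks locally so that
\begin{equation*}
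\E\zeta\le2L\kappa+1/n+\sqrt{8\iota C_\beta K/n}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $n_Q$ be the number of samples of agent $i$ in $Q$. The agent selects an $L$-Lipschitz task that, throughout each visited cell, is within $L\kappa+\sqrt{\iota/n_Q}$ of the empirical mean reward and the empirical next-state law. If there is none, it selects any $L$-Lipschitz task.

Condition on the sampled pairs $(x_i,m_i)$ and apply Hoeffding's inequality to each cell and each set of next states. The true task is infeasible with probability at most $K2^{n_0}e^{-2\iota}\le1/n$. When it is feasible, $e_i\le2L\kappa+\sqrt{8\iota/(n_Q+1)}$ on every cell, visited or not. Jensen's inequality then gives, for all $\pi$ and $t$,
\begin{equation*}
\E^\pi e_i\le2L\kappa+\Big(8\iota C_\beta\sum_Q\frac{\beta_i(Q)}{n_Q+1}\Big)^{1/2}.
\end{equation*}
Since $n_Q$ is binomial, $\beta_i(Q)\,\E[1/(n_Q+1)]\le1/n$. Averaging over $i$ and over the data proves the claim.
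\end{proof}

In the remaining lemmas, the fitted tasks are fixed. For prices with $|p_{t,i}|\le2$, let $V_T^{u,p}=0$ and
\begin{multline}
\label{eq:dp}
V_t^{u,p}(s)=\max_a\Big\{\sum_i\big(g_t\hat r_i(x_i,\tilde m_i)+c\,p_{t,i}^\top y_i\big)\\
+\sum_{s'}V_{t+1}^{u,p}(s')\prod_i\hat P_i(s_i'|x_i,\tilde m_i)\Big\},
\end{multline}
where $\tilde m=\Gin y+u_t$. This function is the sum of the analogous functions $V_{B,t}^{u,p}(s_B)$ of the teams.

\begin{lemma}
\label{lem:lip}
Changing one coordinate of $s$ changes $V_t^{u,p}(s)$ by at most $D:=5c^2/(2L)$, and $1+D\le3c^2/L$. Replacing $(u,p)$ by $(u',p')$ changes each of $V_{B,t}^{u,p}$ and $v_B(u,p)$ by at most
\begin{equation*}
3c^2\textstyle\sum_{t,\,i\in B}\big(|u_{t,i}-u'_{t,i}|+|p_{t,i}-p'_{t,i}|\big).
\end{equation*}
\end{lemma}
\begin{proof}
Let $D_t$ be the largest change of $V_t$ caused by one coordinate. By coordinatewise coupling, the integrals of $V_t$ under two product laws differ by at most $D_t$ times the sum of the $\TV$ distances of their factors.

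Fix $a$ in \eqref{eq:dp} and change $s_j$. The inputs move by at most $2$ in total. Hence, the rewards change by at most $\lambda$ in total, and so do the kernels. The price term changes by at most $4c$. Therefore $D_t\le\lambda+4c+\lambda D_{t+1}$, and \eqref{eq:geom} gives $D_t\le D$. The bound on $1+D$ follows from $c^2\ge2L$.

A change of $u_{t,i}$ affects the terms of stage $t$ at rate at most $L(1+D)\le3c^2$, and a change of $p_{t,i}$ affects them at rate at most $c$. Backward induction gives the bound for $V_{B,t}$. Finally,
\begin{equation*}
v_B(u,p)=\min_{w\in\Y^T}\Big\{\E V_{B,0}^{u,\,p-2\mu w/c}(s_B(0))+\mu\sum_{t,\,i\in B}|w_{t,i}|^2\Big\}.
\end{equation*}
Indeed, $-|\bar y|^2\le|w|^2-2w^\top\bar y$ gives one inequality. First-order optimality gives equality when $w$ is the mean output of a maximizer of \eqref{eq:critic}. The shifted prices have norm at most $2$, so $v_B$ inherits the bound.
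\end{proof}

\begin{lemma}
\label{lem:net}
Every $u\in\Gamma\Y$ has a representative $u'\in\mathcal U$ with $\|u-u'\|_1\le5\xi$. Every $\nu\in\Y$ has a representative $\nu'\in\mathcal V$ with $\|\Gamma^\top(\nu-\nu')\|_1\le5\xi$. On $(\Gamma\Y)^T\times\Y^T$, passing to representatives in one or both arguments changes $V_t^{u,\Gamma^\top\nu}/N$ by at most $15c^3\xi$ and $f$ by at most $20c^3\xi$.
\end{lemma}
\begin{proof}
By construction, we can choose $u'$ and $\nu'$ so that $\|\Pi_E(u-u')\|_2$ and $\|\Pi_E(\nu-\nu')\|_2$ are at most $3\xi$. Then \eqref{eq:rank} gives $\|u-u'\|_1\le\|u-u'\|_2\le5\xi$ and
\begin{equation*}
\|\Gamma^\top(\nu-\nu')\|_1=\max_{y\in\Y}\ip{\nu-\nu'}{\Gamma y}\le3\xi+2\xi .
\end{equation*}
In particular, $|\ip{\nu-\nu'}{u}|\le5\xi$. By Lemma~\ref{lem:lip}, both $V_t/N$ and $\frac1N\sum_Bv_B$ change by at most $30c^2T\xi\le15c^3\xi$. The bilinear term of $f$ changes by at most $10cT\xi\le5c^3\xi$.
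\end{proof}

The next lemma takes the place of convexity. Its proof uses the inputs realized by an optimal centralized policy as the guess. This guess depends on the future, so we control the noise uniformly over all guesses and prices.

\begin{lemma}
\label{lem:benchmark}
We have $\Phi^*\ge J_T^*-17c^4\mu-2c^3\zeta$.
\end{lemma}
\begin{proof}
Run a policy that attains $J_T^*$ in the true system. For deterministic $(u,p)$, let $\bar V_t^{u,p}$ be the integral of $V_t^{u,p}$ under the law of $s(t)$ given all earlier states and actions. This is a product law. Define
\begin{equation*}
Z_t=\sup_{u\in(\Gamma\Y)^T,\ \nu\in\Y^T}\frac1N\Big(V_t^{u,\Gamma^\top\nu}(s(t))-\bar V_t^{u,\Gamma^\top\nu}\Big).
\end{equation*}
By the bounded differences inequality \cite[Ch.~6]{blm}, each variable in the supremum is conditionally centered and sub-Gaussian with variance proxy $D^2/(4N)$. The expected maximum over $\Theta$ is therefore at most $D\sqrt{h/(2N)}\le c^3\xi$. With Lemma~\ref{lem:net}, we obtain $\E Z_t\le31c^3\xi$.

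Now fix a realized trajectory and set $u_t=\Gamma y(t)$. Take any $\nu\in\Y^T$ and let $p=\Gamma^\top\nu$. At $x(t)$, the input $\tilde m$ in \eqref{eq:dp} equals the true input $m(t)$, and $\ip{p_t}{y(t)}=\ip{\nu_t}{u_t}$. Insert the realized action in \eqref{eq:dp} and replace the fitted tasks by the true ones. The replacement costs at most $(1+D)N\bar e(t)$, where $\bar e(t)=\frac1N\sum_ie_i(x_i(t),m_i(t))$. Hence,
\begin{equation*}
\frac{\bar V_t^{u,p}}N+Z_t\ge g_t\bar r(t)+c\ip{\nu_t}{u_t}-3c^2\bar e(t)+\frac{\bar V_{t+1}^{u,p}}N .
\end{equation*}
Sum over $t$ and use $\sum_Bv_B(u,p)\ge\bar V_0^{u,p}-\mu TN$. This gives
\begin{equation*}
f(u,\nu)\ge\textstyle\sum_t\big(g_t\bar r(t)-3c^2\bar e(t)-Z_t\big)-\mu T .
\end{equation*}
The right side does not depend on $\nu$, so it is at most $\Phi(u)\le\Phi^*$ on every trajectory. Taking expectations and using $T\le c/2$ and $\xi\le\mu$ finishes the proof.
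\end{proof}

For a guess $u$ and reference policies $\pi=(\pi_B)$, define
\begin{equation*}
F(u,\pi)=\frac1N\sum_BR_B-c\sum_t\|\Gamma\bar y_t-u_t\|_1 .
\end{equation*}

\begin{lemma}
\label{lem:consensus}
The policies $\hat\pi$ computed in line 5 of Algorithm~\ref{alg} satisfy $\E F(\hat u,\hat\pi)\ge\Phi^*-77c^3\mu$.
\end{lemma}
\begin{proof}
First, we bound $\delta=\max_\Theta|\hat f-f|$. For fixed $\theta$, let $X_B$ be \eqref{eq:est} divided by $N$. These variables are independent with means $v_B([u,p]_B)/N$. By \eqref{eq:budget} and Assumption~\ref{as:budget},
\begin{equation*}
\sum_B\E X_B^2\le\frac{Mbc^4}{Nq\tau^2}=\frac{c^4\xi^2}h,\quad |X_B-\E X_B|\le\frac{c^2\xi^2}h .
\end{equation*}
We use Bernstein's maximal inequality \cite[Ch.~2]{blm}. If each of at most $e^h/2$ sums of independent centered terms has variance at most $A^2$ and terms bounded by $A'$, then the largest absolute sum has mean at most $A\sqrt{2h}+A'h/3$. Here this is at most $2c^2\xi$. By Lemma~\ref{lem:lip}, rounding adds at most $6c^2T\xi$. Hence, $\E\delta\le4c^3\xi$.

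Next, line 4 and Lemma~\ref{lem:net} give
\begin{equation}
\label{eq:saddle}
\begin{aligned}
\Phi(\hat u)&\ge\Phi^*-2\delta-40c^3\xi,\\
f(\hat u,\hat\nu)&\le\Phi(\hat u)+2\delta+20c^3\xi .
\end{aligned}
\end{equation}

Finally, we pass from prices to policies. Let $\hat y$ be the mean output of $\hat\pi$. Choose $\nu^\circ\in\Y^T$ with $\ip{\nu_t^\circ}{\Gamma\hat y_t-\hat u_t}=-\|\Gamma\hat y_t-\hat u_t\|_1$. By \eqref{eq:critic} and \eqref{eq:dual},
\begin{equation*}
H:=c\textstyle\sum_t\ip{\nu^\circ_t-\hat\nu_t}{\Gamma\hat y_t-\hat u_t}\le F(\hat u,\hat\pi)-f(\hat u,\hat\nu).
\end{equation*}
At the prices $\Gamma^\top\hat\nu$, policies with mean output $\bar y$ fall short of $\frac1N\sum_Bv_B$ by at least $\mu\sum_t\|\bar y_t-\hat y_t\|_2^2$, again by first-order optimality. Let $\nu'=\hat\nu+\mu^2(\nu^\circ-\hat\nu)\in\Y^T$. Since $\|\Gamma^\top(\nu'_t-\hat\nu_t)\|_2\le2\mu^2$, we get
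\begin{align*}
\Phi(\hat u)&\le f(\hat u,\nu')\\
&\le f(\hat u,\hat\nu)+\mu^2H+T\max_{z\ge0}(2c\mu^2z-\mu z^2)\\
&\le(1-\mu^2)f(\hat u,\hat\nu)+\mu^2F(\hat u,\hat\pi)+Tc^2\mu^3 .
\end{align*}
Therefore,
\begin{equation*}
F(\hat u,\hat\pi)\ge\Phi(\hat u)-\frac{f(\hat u,\hat\nu)-\Phi(\hat u)}{\mu^2}-Tc^2\mu .
\end{equation*}
By \eqref{eq:saddle} and $\xi=\mu^3$, the mean of the right side is at least $\Phi^*-48c^3\xi-28c^3\mu-c^3\mu/2$.
\end{proof}

\begin{lemma}
\label{lem:track}
For any $u$ and $\pi$, the tracking controllers achieve $J_T\ge F(u,\pi)-c^2\xi-bc^3\zeta$ in the true system.
\end{lemma}
\begin{proof}
Introduce variables $\hat s_i(t+1)\sim\hat P_i(\cdot|x_i,m_i)$, maximally coupled with $s_i(t+1)$, independently over $i$ given the past. Run a second copy of each controller with the same random seeds. The copy receives the true $x_i(t)$ and $m_i(t)$, but it conditions its coupling on $\hat s_i(t+1)$. Its actions are not applied. Denote its reference variables by $s^\circ,x^\circ,y^\circ,m^\circ$.

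Given the past, the states $s_i^\circ(t+1)$ are independent with laws $\hat P_i(\cdot|x_i^\circ,m_i^\circ)$. Thus $x^\circ$ has exactly the law of the reference models under $\pi$, and its teams are independent. For a unit vector $\phi\in E$, the variance of $\ip{\phi}{\Gamma y^\circ(t)}$ is then at most
\begin{equation*}
\frac1{N^2}\sum_B\Big(\sum_{i\in B}|(\Gamma^\top\phi)_i|\Big)^2\le\frac bN .
\end{equation*}
Summing over an orthonormal basis of $E$ and using \eqref{eq:rank},
\begin{equation}
\label{eq:fluct}
\E\|\Gamma(y^\circ(t)-\bar y_t)\|_1\le2\xi+\sqrt{bd/N}\le3\xi .
\end{equation}

Call a team broken once $\hat s_i\ne s_i$ for one of its members. Until then, its two controllers coincide. Before time $T$, the expected fraction of agents in broken teams is at most $bT\zeta$. Let $\eta_t=\frac1N\sum_i\mathbb P(x_i(t)\ne x_i^\circ(t))$ and
\begin{equation*}
\ell_t=\eta_t+L\,\E\|m(t)-m^\circ(t)\|_1+bT\zeta .
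\end{equation*}
If $x_i(t+1)\ne x_i^\circ(t+1)$, then the team of $i$ is broken or $\hat s_i(t+1)\ne s_i^\circ(t+1)$. The second event has conditional probability at most $\mathbf 1\{x_i\ne x_i^\circ\}+L|m_i-m_i^\circ|$. Hence, $\eta_0=0$ and $\eta_{t+1}\le\ell_t$. In the same way, the mean true reward at time $t$ is at least the mean reference reward minus $\ell_t$. Now write
\begin{equation*}
m-m^\circ=G(y-y^\circ)+\Gamma(y^\circ-\bar y_t)+(\Gamma\bar y_t-u_t).
\end{equation*}
With \eqref{eq:fluct} and $\ell_{-1}=0$, this yields
\begin{equation*}
\ell_t\le\lambda\ell_{t-1}+L\big(\|\Gamma\bar y_t-u_t\|_1+3\xi+bT\zeta\big).
\end{equation*}
By \eqref{eq:geom}, $\sum_t\ell_t\le c\sum_t\|\Gamma\bar y_t-u_t\|_1+c^2\xi+bc^3\zeta$. Since $g_t\le1$, the claim follows.
\end{proof}

\begin{theorem}
\label{thm:upper}
Let Assumptions~\ref{as:lip} and \ref{as:budget} hold and let $\E\zeta\le\epsilon/(9bc^3)$. Then Algorithm~\ref{alg} achieves $\E J\ge J^*-\epsilon$. Moreover:

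(a) Under any prior, the mutual information between the messages and all tasks and data, given the public coins, is at most $I\le C_0(1+d)$ nats.

(b) With $\tau=1/2$, the whole network broadcasts at most $4I$ bits in expectation.

(c) With $q=1$, every team broadcasts one bit, which is $3\sqrt{I/N}$-locally private.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:benchmark}--\ref{lem:track}, $J^*-\E J$ is at most
\begin{equation*}
\gamma^T+(17c^4+77c^3+c^2)\mu+3bc^3\,\E\zeta .
\end{equation*}
The middle term is at most $50c^4\mu$, so each of the three terms is at most $\epsilon/3$. A sign with mean in $[-\tau,\tau]$ has relative entropy at most $\tau^2$ with respect to a fair sign. Comparing the messages with independent fair signs bounds the mutual information by $Nq\tau^2=I$. The expected number of bits is at most $Nq=I/\tau^2$. Each bit has likelihood ratio at most $(1+\tau)/(1-\tau)\le e^{3\tau}$.
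\end{proof}

By Lemma~\ref{lem:data}, the condition on $\zeta$ holds if Assumption~\ref{as:cover} holds with $\kappa=\epsilon/(36Lbc^3)$ and $n$ is large enough. The required $n$ depends on the network only through $C_\beta$. We now show that the dependence on the effective rank is necessary on every network.

\begin{theorem}
\label{thm:lower}
Fix any $G$, any teams and $\epsilon\in(0,1)$. Let $\xi_+=\big(2^{15}\epsilon/(1-\gamma)\big)^{1/4}$ and $d_+=d_{\xi_+}(\Gamma)$. There are a union of teams $S$ and a random problem, with one state and at most $(2/\epsilon)^k$ actions per agent, in which only the rewards of $S$ are random and the following holds. For any method of producing controllers with $\E J\ge\E J^*-\epsilon$, the mutual information between the rewards of $S$ and the controllers of the other teams is at least
\begin{equation}
\label{eq:lower}
4\epsilon\,d_+/(1-\gamma)\ \text{ nats}.
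\end{equation}
Consequently, every $\epsilon$-optimal protocol sends at least this many bits in expectation. If each team sends a single $\alpha$-locally private message, then $N\alpha(e^\alpha-1)$ is at least \eqref{eq:lower}.
\end{theorem}
\begin{proof}
In this proof, write $\xi=\xi_+$ and $d=d_+$, and assume $d\ge1$. No subspace of dimension below $d$ satisfies \eqref{eq:rank}. We can therefore choose $y^1,\dots,y^d\in\Y$ so that each $\Gamma y^l$ is at distance more than $\xi$ from the span of its predecessors. The Gram--Schmidt process gives orthonormal $\phi^l$ with $\ip{\Gamma y^l}{\phi^l}>\xi$. For independent fair signs $\omega_l$, let
\begin{equation*}
Y=\frac1{\sqrt d}\sum_l\omega_ly^l,\qquad W=\frac1{\sqrt d}\sum_l\omega_l\phi^l .
\end{equation*}
Then $\|W\|_2=1$ and $\E\ip{\Gamma Y}{W}>\xi$.

Let $\Gamma_S$ keep the blocks $\Gamma_{ij}$ with $j\in S$ and $i\notin S$. If each team joins $S$ independently with probability $1/2$, the mean of $\Gamma_S$ is $\Gamma/4$. Hence, we can fix $S$ with $\E\ip{\Gamma_SY}{W}>\xi/4$. Let $y_j^\star$ be the projection of $\xi Y_j/4$ on the unit ball. Since $(z-1)_+\le z^2/4$ and $\E|Y_j|^4\le3$, we have $\E\|\xi Y/4-y^\star\|_2\le\xi^2/32$. Therefore,
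\begin{equation}
\label{eq:corr}
\E\ip{\Gamma_Sy^\star}{W}\ge\xi^2/16-\xi^2/32=\xi^2/32 .
\end{equation}

Let every action set be a $2\epsilon$-net of the unit ball. An agent $j\in S$ has output $a_j$ and reward $1-|a_j-y_j^\star|/2$. An agent $i\notin S$ has output $0$ and reward $1-|a_i-m_i|/2$, where $m_i=(\Gamma_Sa)_i$. Then $J^*\ge1-\epsilon$. All rewards are at most one, so the controllers satisfy $\E[1-\bar r(0)]\le2\epsilon/(1-\gamma)$.

Let $a$ be the action at time $0$, and let $\hat a$ equal $a$ outside $S$ and zero on $S$. We have
\begin{align*}
\|\hat a-\Gamma_Sy^\star\|_1&\le\|\hat a-\Gamma_Sa\|_1+\|\Gamma_S(a-y^\star)\|_1\\
&\le2(1-\bar r(0)).
\end{align*}
Differences of points of $\Y$ satisfy $\|\cdot\|_2^2\le2\|\cdot\|_1$. Thus,
\begin{equation*}
\E\|\hat a-\Gamma_Sy^\star\|_2\le\sqrt{8\epsilon/(1-\gamma)}=\xi^2/64,
\end{equation*}
and \eqref{eq:corr} gives $\E\ip{\hat a}{W}\ge\xi^2/64$.

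For each fixed $v\in\Y$, the variable $\ip vW$ is centered and sub-Gaussian with variance proxy $1/d$, by Bessel's inequality. The Donsker--Varadhan inequality, in the form of \cite[Lemma~1]{xu}, then gives $\E\ip{\hat a}{W}\le\sqrt{2\,\mathcal I(\omega;\hat a)/d}$, where $\mathcal I$ denotes mutual information. Hence $\mathcal I(\omega;\hat a)\ge2^{-13}\xi^4d$, which equals \eqref{eq:lower}. The signs $\omega$, the rewards of $S$, the other controllers and $\hat a$ form a Markov chain in this order. The first claim follows by data processing.

In a protocol, the controllers outside $S$ are functions of the transcript and of variables independent of $\omega$. These variables may include data collected under a fixed $\beta$, since rewards do not affect its trajectories. The entropy of the transcript is at most its expected length, which gives the second claim. Two laws with likelihood ratio in $[e^{-\alpha},e^\alpha]$ have relative entropy at most $\alpha(e^\alpha-1)$ \cite{drv}. The chain rule over at most $N$ messages gives the third claim.
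\end{proof}

To state the main result, fix $G$ and the teams, and let every agent know its own task. Let $\mathrm{Bits}_\epsilon$ be the least worst-case expected communication of an $\epsilon$-optimal protocol, over all problems on this network with parameters $k,L,\gamma,n_0$.

\begin{theorem}
\label{thm:main}
Let $n_0\ge(2/\epsilon)^k$, let $\xi_-$ be the threshold $\xi$ in \eqref{eq:params}, and let $\xi_+$ be as in Theorem~\ref{thm:lower}. There is $C=C(k,b,L,\gamma,n_0,\epsilon)$ such that, for every $N$, every $G$ and every partition into teams of size at most $b$,
\begin{equation*}
\frac{4\epsilon}{1-\gamma}\,d_{\xi_+}(\Gamma)\le\mathrm{Bits}_\epsilon\le C\big(1+d_{\xi_-}(\Gamma)\big).
\end{equation*}
The upper bound also holds for fitted tasks with $\E\zeta\le\epsilon/(9bc^3)$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take $d=d_{\xi_-}(\Gamma)$. If $N\ge4I$, apply Theorem~\ref{thm:upper}(b).

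Otherwise, $N<4C_0(1+d)$. The class of $L$-Lipschitz tasks is totally bounded in the uniform norm. Each agent broadcasts the index of an $L$-Lipschitz task within $\zeta_0=\epsilon/(9c^3)$ of its fitted task. This takes a number of bits per agent that does not depend on $N$, and hence $O(1+d)$ bits in total.

All teams then solve \eqref{eq:dp} for the published tasks, with $\Gin=G$ and $u=p=0$, and follow the same greedy policy on the global state. The constant $D$ in Lemma~\ref{lem:lip} does not depend on the team size. Telescoping \eqref{eq:dp} along true trajectories therefore gives, for every policy $\pi$,
\begin{equation*}
J_T(\pi)\le\E V_0(s(0))/N+3c^2T(\zeta+\zeta_0).
\end{equation*}
For the greedy policy, it also gives $J_T\ge\E V_0(s(0))/N-3c^2T(\zeta+\zeta_0)$. The expected loss is at most $\gamma^T+3c^3(\E\zeta+\zeta_0)\le\epsilon$.
\end{proof}

In particular, consider a family of networks with fixed $k$ and $b$. Every accuracy can be reached with bounded total communication if and only if $d_\xi(\Gamma)$ is bounded for each $\xi>0$. It can be reached with $o(1)$ bits per agent if and only if $d_\xi(\Gamma)=o(N)$ for each $\xi>0$.

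We close with a remark on the role of off-policy learning. Because $\beta$ is fixed, the records of the other teams do not depend on the rewards of team $B$. In Theorem~\ref{thm:upper}(c), everything they see or compute during training is therefore differentially private with respect to those rewards. The guarantee does not cover what the physical inputs reveal about a team's dynamics, or about its policy after deployment.

\section{Examples}
\label{sec:examples}
In this section, we evaluate the bounds analytically. The accuracy and the local parameters are fixed, and teams are single agents unless stated otherwise.

First, let $\|G_{ij}\|\le1/\Delta$, as when each agent averages over $\Delta$ neighbors. By \eqref{eq:svd}, $d_\xi\le kN/(\Delta\xi^2)$. For large $\Delta\le N$, it suffices to send $O(N/\Delta)$ bits in total, or one $O(\Delta^{-1/2})$-locally private bit per agent. Both orders are optimal for small $\epsilon$. To see this, take $k=1$ and disjoint cliques of size $\Delta+1$, and let $y$ assign an independent fair sign to each clique. Then $\Gamma y=y$ and $\E\|\Pi_Ey\|_2^2\le(\Delta+1)\dim E/N$. Hence, $d_\xi\ge(1-\xi^2)N/(\Delta+1)$.

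Next, let the network be dense, so that $\|G_{ij}\|=O(1/N)$. The subspace used in \eqref{eq:svd} has bounded dimension and comes from a singular value decomposition. The set $\Theta$ has bounded size and is found by convex least squares. The local problems do not grow with $N$. For large $N$, Algorithm~\ref{alg} thus reaches $J^*-\epsilon$ in time polynomial in $N$, with $O(1)$ bits in total. For general networks, line 4 takes time exponential in $d$. This dependence cannot be made polynomial unless NP has randomized polynomial-time algorithms. Indeed, the choice $y_i=a_i\in\{\pm1\}$ and $r_i=(1-a_im_i)/2$ on a cubic graph is Max-Cut, which is APX-hard \cite{alimonti}.

Finally, we scale up the resource allocation setting of \cite{source}. Dispatch centers on a large square grid exchange vehicles with their four neighbors, and they also affect each other through shared congestion. Thus $G=G'+G''$, where $G'$ is supported on the grid with row and column sums at most $1/2$, and $\|G''_{ij}\|\le1/(2N)$. As in planar approximation schemes \cite{baker} and local coordination \cite{hutchcroft}, we tile the grid with square teams of side $\ell=\lceil16/\xi^2\rceil$, assuming that $\ell$ divides the side of the grid. This choice is not circular, because $\xi$ in \eqref{eq:params} does not depend on $b$.

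At most a fraction $4/\ell$ of the agents lie on team boundaries, so the part $\Gamma'$ of $G'$ between teams satisfies $\|\Gamma'y\|_2\le\xi/2$ on $\Y$. Applying \eqref{eq:svd} to the rest of $\Gamma$ at threshold $\xi/2$ gives $d_\xi(\Gamma)\le k/\xi^2$. Hence, a bounded number of public bits coordinates a city of any size, even if no two centers have the same task.

\section{CONCLUSIONS}
\label{sec:conclusion}
We showed that the effective rank of the coupling determines how much networked agents must reveal to learn a globally near-optimal policy. When this rank is small, one round of noisy bits and consensus on a low-dimensional parameter suffice. Several limitations remain. The coupling matrix is public and the local spaces are finite, although $C_0$ does not depend on their size. The two bounds use different, polynomially related thresholds. The constant $C_0$ is quasi-polynomial in $1/\epsilon$, exponential in $k$ and $b$, and grows rapidly with the horizon. The results therefore describe how the cost scales with the network, and they leave its exact dependence on the accuracy open.

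\end{document}
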